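# The Smoothness Needed for Nonparametric Estimation in the Cox Model with Time Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Estimation of a log relative risk in the Sobolev space $W_2^s$ on $[0,1]^d$ from censored survival data is studied without a sup-norm bound. The covariates have densities bounded above and below. Their paths have dimension $\kappa<d$, in the sense of hitting probabilities and occupation times. The loss is truncated squared error modulo constants, weighted by exposure and taken over the region of moderate risk. The regression rate $n^{-2s/(2s+d)}$ is shown to be attainable if and only if $s\ge\frac12\sqrt{\kappa d}$. For $\kappa/2<s<\frac12\sqrt{\kappa d}$ the minimax rate is $n^{-(2s-\kappa)/(d-\kappa)}$, up to logarithms. For $s<\kappa/2$ no estimator is uniformly consistent on a Sobolev ball. The upper bounds are attained by one estimator, which needs only an upper bound on $s$.

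*AMS subject classifications.* Primary 62G05; secondary 62N02, 62C20.

*Key words and phrases.* Relative Risk, Time Dependent Covariates, Hitting Probabilities, Minimax Rates.

## 1. Introduction

In the nonparametric version of the model of Cox [3], a subject with covariate path $X(\cdot)$ in $\mathbb R^d$ fails at rate

$$\lambda_0(t)\exp\{\theta(X(t))\},\tag{1.1}$$

with $\lambda_0$ and $\theta$ unknown. Working in the framework of Andersen and Gill [1], O'Sullivan [12, 13] showed that for $\theta\in W_2^s$ a penalized partial likelihood estimator has squared error of order $n^{-2s/(2s+d)}$, as in regression. The argument in [12] needs $s>5d/2$, and it is suggested there that $3d/2$ should do.

Regression rates have since been obtained for polynomial splines by Huang, Kooperberg, Stone and Truong [7], for smoothing splines by Du, Ma and Liang [4], and, up to logarithms, for neural networks [19, 5]. Underwood et al. [17] give matching upper and lower bounds for bounded reproducing kernels and fixed covariates. In all of this work $\theta$ is uniformly bounded. For a Sobolev ball that means $s>d/2$, and in that range time dependence of the covariates has no effect on the rate.

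Regression with a uniform design has the rate $n^{-2s/(2s+d)}$ for every $s>0$. The present paper asks how far down the Cox model agrees with it. The answer depends on the dimension $\kappa$ of the covariate paths, which is $0$ for fixed covariates, $1$ for motion at constant speed and $2$ for Brownian motion. Under the assumptions of §2.1, and for the loss of §2.2, the agreement holds exactly when

$$2s\ \ge\ \sqrt{\kappa d}.\tag{1.2}$$

The following rough calculation explains (1.2). Consider a spike in the hazard of width $\epsilon$, high enough to kill those who enter it. Only the logarithm of its height appears in $\theta$, so it costs about $\epsilon^{d-2s}$ in squared Sobolev norm. It is entered by a fraction $\epsilon^{d-\kappa}$ of the subjects. If $n\epsilon^{d-\kappa}$ is small, it rarely has two victims, and its failures look like background. A Sobolev ball can afford $\epsilon^{2s-d}$ such spikes. Together they kill a fraction $\epsilon^{2s-\kappa}\approx n^{-a}$, where

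$$a=\frac{2s-\kappa}{d-\kappa}.\tag{1.3}$$

They can therefore imitate a doubling of the hazard on a region of volume $n^{-a}$. The inequality $a\ge 2s/(2s+d)$ is equivalent to (1.2).

That many small traps act like a smooth killing rate goes back to Kac [8] and Rauch and Taylor [14]. To make this statistical, moments of priors are matched, as in Lepski, Nemirovski and Spokoiny [9] and Wu and Yang [18]. The estimator combines the paired comparisons of Holt and Prentice [6] with the complexity regularization of Barron [2]. Nickl and Seizilles [11] study a different inference problem for killed paths, the recovery of a diffusivity.

Definitions and the main result are in §2. The information carried by a pair of subjects is analyzed in §3. Upper bounds are proved in §4 and lower bounds in §5.

## 2. Basic Definitions and the Main Result

### 2.1. Formulation of the Model

Let $\mathcal X=[0,1]^d$, let time run over $[0,1]$, and let $k\ge1$ be a constant. Write $|B|$ for Lebesgue measure and $S(x,\epsilon)$ for an open ball.

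**Assumption A. (Measurement Model)**

*(i) $X$ is a left continuous process in $\mathcal X$ and $T^c$ is a censoring time. Their joint law does not depend on $\theta$. Given $(X,T^c)$, the failure time $T$ has hazard (1.1). For each of $n$ independent subjects one observes $\min(T,T^c,1)$, the failure indicator, and the path up to that time.*

*(ii) For each $t$, the density of $X(t)$ is at most $k$, and its sub-density on the event $\{T^c\ge t\}$ is at least $1/k$ on $\mathcal X$.*

*(iii) $1/k\le\int_0^1\lambda_0(t)\,dt\le k$.*

For an open set $B$ put $\mathrm{Hit}(B)=P\{X(t)\in B\text{ for some }t\}$. Define the occupation time
$$O(x,\epsilon)=\int_0^1 1\{X(t)\in S(x,\epsilon)\}\lambda_0(t)\,dt .$$

**Assumption B. (Dimension of the Paths)** *For some $0\le\kappa<d$, all $x$ and all $0<\epsilon\le1$,*

*(i) $\mathrm{Hit}(S(x,\epsilon))\le k\epsilon^{d-\kappa}$;*

*(ii) $E\exp\{O(x,\epsilon)/(k\epsilon^\kappa)\}\le1+k\epsilon^{d-\kappa}$.*

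The upper bounds use only B(i), and the lower bounds only B(ii).

**Examples.** Fixed covariates satisfying A satisfy B with $\kappa=0$, after enlarging $k$. For moving covariates let $\lambda_0$ be bounded, and let $U$ be uniform on $[0,2]^d$ and independent of a process $\xi$. Obtain $X(t)$ by replacing each coordinate of $U+\xi(t)$ by its distance to the nearest even integer. Then $X(t)$ is uniform on $\mathcal X$, and B holds in the following cases.

(a) $\xi(t)=tV$ for a unit vector $V$, with $d\ge2$ and $\kappa=1$.

(b) $\xi$ is fractional Brownian motion of index $1/\kappa$, where $1<\kappa<d$. The case $\kappa=2$ is reflected Brownian motion.

To check B(i), cut $[0,1]$ into $\lceil\epsilon^{-\kappa}\rceil$ equal intervals. On each, the oscillation of $\xi$ has $d$'th moment of order $\epsilon^d$. Averaging over $U$ gives a hitting probability of that order per interval.

B(ii) follows, for large $k$, from $EO^p\le p!\,C^p\epsilon^{d+(p-1)\kappa}$. In (a) this holds because $O\le C\epsilon$ and $EO\le C\epsilon^d$. In (b), given the past at time $t$, the coordinates of $\xi(t+u)$ are independent Gaussians with variance at least $cu^{2/\kappa}$. The conditional probability that $X(t+u)\in S(x,\epsilon)$ is thus at most $C\min(1,\epsilon^du^{-d/\kappa})$, whose integral in $u$ is at most $C\epsilon^\kappa$. Integration over $p$ ordered times gives the moment bound.

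**Parameter Space.** For $s>0$ let $\Theta^s$ be the set of $\theta\in W_2^s(\mathbb R^d)$ with $\int_{\mathcal X}e^\theta<\infty$. Let $\Theta^s(R)$ be the subset on which the usual Fourier norm satisfies $\|\theta\|_{W^s}\le R$.

**Asymptotic Notation.** Throughout, $L=\log n$. The relation $u\lesssim v$ means $u\le Cv$ for all large $n$. The constant may depend on $d,s,\kappa,k,R$, and on the level $K$ and the wavelets chosen below. The relation $u\approx v$ means $u\lesssim v\lesssim u$.

### 2.2. The Loss Function

Let $q(t,x)$ be the sub-density of $X(t)$ on the event that the subject is at risk at time $t$. The exposure at $x$ is $w(x)=\int_0^1q(t,x)\lambda_0(t)\,dt$. Both depend on $\theta$. Fix any $K\ge1$ and put

$$\ell(f,\theta)=\inf_{c\in\mathbb R}\int_{\{x\in\mathcal X:\,|\theta(x)|\le K\}}\min\{(f-\theta-c)^2,1\}\,w\,dx.\tag{2.1}$$

The constant $c$ is the one that can be absorbed into $\lambda_0$. The weight $q\lambda_0$ also appears in the information operator $U(\theta)$ of [12]. If $s>d/2$ and $K$ is large, the integral extends over $\mathcal X$ and $w\approx1$. For bounded $f$, the loss is then equivalent to squared $L_2$ error modulo constants.

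When $s<d/2$ some restriction like (2.1) is needed for polynomial rates. Indeed $\theta\in\Theta^s(R)$ may lie below $-2\log n$ on a ball whose radius is a negative power of $\log n$, and with high probability no failure is seen there.

### 2.3. Definition of the Estimator

Divide the subjects in advance into $n'=\lfloor n/2\rfloor$ pairs. Let $\delta_i=1$ if a member of the $i$'th pair is seen to fail while the other is at risk, and $\delta_i=0$ otherwise. When $\delta_i=1$, let $x_i$ and $y_i$ be the covariate values at that moment of the failing and the surviving member. With $\sigma(v)=1/(1+e^{-v})$, put

$$\sigma_f(x,y)=\sigma(f(x)-f(y)),\qquad\gamma_i(f)=\delta_i\{1-\sigma_f(x_i,y_i)\}^2 .$$

Take a compactly supported orthonormal wavelet basis with more than $s$ continuous derivatives, counting the scaling functions in level $0$. Let $\psi_{jl}$, $1\le l\le m_j$, be the level $j$ functions whose supports meet $\mathcal X$, multiplied by $2^{-jd/2}$. They are uniformly bounded, and $m_j\approx2^{jd}$. A *candidate* is an expression

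$$f=\sum_{j=0}^J2^{i_j}\sum_lz_{jl}\psi_{jl}$$

with integers $J\ge0$, $i_j$ and $z_{jl}$. Writing $A_j=\sum_l|z_{jl}|$, its penalty is

$$\Gamma(f)=\sum_{j=0}^J\Big\{\log\binom{2m_j+A_j}{A_j}+2\log(2+A_j)+2\log(2+|i_j|)+1\Big\}.\tag{2.2}$$

The binomial coefficient bounds the number of integer vectors with the given $A_j$. Also $e^{-1}\sum_{A\ge0}(2+A)^{-2}\sum_{i\in\mathbb Z}(2+|i|)^{-2}<1/2$. Hence $\sum_fe^{-\Gamma(f)}\le1$.

The estimator $\hat\theta_n$ is a candidate minimizing

$$\sum_{i=1}^{n'}\gamma_i(f)+8\Gamma(f).\tag{2.3}$$

A minimizer exists because only finitely many candidates have penalty below a given bound.

### 2.4. Main Result

Fix $\lambda_0$ and the law of $(X,T^c)$. Let
$$\mathcal R_n=\inf_{\tilde\theta_n}\ \sup_{\theta\in\Theta^s(R)}E\,\ell(\tilde\theta_n,\theta),$$
where the estimators $\tilde\theta_n$ may use knowledge of both.

**Theorem 2.1.** *Suppose Assumptions A and B hold. Let $s>0$, $R>0$, and let $a$ be given by (1.3).*

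*(i) If $s\ge\frac12\sqrt{\kappa d}$, then $\mathcal R_n\approx n^{-2s/(2s+d)}$.*

*(ii) If $\kappa/2<s<\frac12\sqrt{\kappa d}$, then $a<2s/(2s+d)$ and*
$$(L/n)^aL^{-4-4s}\lesssim\mathcal R_n\lesssim(L/n)^aL^{-2}.$$

*(iii) If $s=\kappa/2$, then $L^{-4-4s}\lesssim\mathcal R_n\lesssim L^{-1}$. If $s<\kappa/2$, then $\mathcal R_n\approx1$.*

*(iv) There is an estimator with loss $O_p(n^{-2s/(2s+d)})$ at every fixed $\theta\in\Theta^s$ if and only if $s\ge\frac12\sqrt{\kappa d}$.*

*All the upper bounds are attained by $\hat\theta_n$.*

*Proof:* Combine Theorems 4.2 and 5.5 with the trivial bound $\ell\le k$ and the identity
$$(2s-\kappa)(2s+d)-2s(d-\kappa)=4s^2-\kappa d.$$
When $4s^2=\kappa d$ one has $a<1$, so the factor $L^{a-2}$ in Theorem 4.2 is harmless. When $4s^2<\kappa d$ one has $\kappa>0$ and $s<d/2$, as Theorem 5.5 requires. *Q.E.D.*

**Remarks.**

(i) With fixed covariates the regression rate holds for all $s>0$. With $s=2$ it holds in Example (a) exactly when $d\le16$. For reflected Brownian motion in $d\ge3$ it holds exactly when $d\le8$.

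(ii) Part (iv) concerns convergence in probability at a fixed $\theta$, the mode used in [12]. The threshold is therefore not an effect of asking for uniformity.

(iii) Hazard ratios of the order of a small power of $n$ can be enough to lose the regression rate; see §5.3.

(iv) The logarithmic gaps in parts (ii) and (iii) are left open. No efficient algorithm for (2.3) is offered, and nothing is claimed about the penalized partial likelihood estimator itself.

## 3. The Information in a Pair

In §3 and §4, Assumptions A and B(i) hold, $s\ge\kappa/2$, and bounds are uniform over $\theta\in\Theta^s(R)$. Write $r=e^\theta$ and $H(t)=\int_0^tr(X(u))\lambda_0(u)\,du$.

### 3.1. Sobolev Functions along the Paths

The following facts about wavelets are standard; see Meyer [10]. Each $\psi_{jl}$ vanishes outside an open ball $S_{jl}$ of radius $\approx2^{-j}$, and the balls of one level have bounded overlap. Moreover $\theta=\sum_{j,l}\beta_{jl}\psi_{jl}$ in $L_2(\mathcal X)$, with

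$$\sum_j2^{j(2s-d)}\sum_l\beta_{jl}^2\lesssim1.\tag{3.1}$$

Consequently $\bar\theta_j=\sum_l|\beta_{jl}\psi_{jl}|$ satisfies

$$\bar\theta_j^2\lesssim\sum_l\beta_{jl}^21_{S_{jl}},\qquad\|\bar\theta_j\|_{L_2}\lesssim2^{-js}.\tag{3.2}$$

The next two lemmas replace the sup-norm bound, in the spirit of Trudinger's inequality [15].

**Lemma 3.1.** *Let $g=\sum_{j\ge0}g_j$ in $L_2(\mathcal X)$. Suppose that $\sum_{i\le j}|g_i|\le b_j$ on a set $G\subset\mathcal X$, for each $j$. Then*
$$\Big\{\int_Gg^2e^{4|g|}\Big\}^{1/2}\le\sum_je^{4b_j}\|g_j\|_{L_2}.$$

*Proof:* For $u\ge0$ the function $ue^{2u}$ is increasing, with derivative at most $e^{4u}$. Telescoping along the partial sums of $\sum|g_j|$ gives $|g|e^{2|g|}\le\sum_je^{4b_j}|g_j|$ almost everywhere on $G$. Now take norms. *Q.E.D.*

**Lemma 3.2.** *(a) The open set $B_u=\{\sum_j\bar\theta_j^2>u\}$ has $\mathrm{Hit}(B_u)\lesssim1/u$.*

*(b) For each $\eta>0$ there is $c_1>0$ such that $|\{x\in\mathcal X:q(t,x)<c_1\}|\le\eta$ for all $t$.*

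*Proof:* By (3.2), B(i), (3.1) and $\kappa\le2s$,
$$E\sup_t\sum_j\bar\theta_j(X(t))^2\lesssim\sum_{j,l}\beta_{jl}^2\,\mathrm{Hit}(S_{jl})\lesssim\sum_{j,l}2^{j(\kappa-d)}\beta_{jl}^2\lesssim1 .$$
Markov's inequality gives (a).

Off $B_u$ one has $\sum_{i\le j}\bar\theta_i\le\sqrt{u(j+1)}$. Since $e^\theta\le e+\theta^2e^{4|\theta|}$, Lemma 3.1 and (3.2) bound $\int_{\mathcal X\setminus B_u}e^\theta$ by a constant $C_u$. Hence
$$P\{H(1)>v\}\le\mathrm{Hit}(B_u)+k^2C_u/v .$$
Choose $u$ and then $v$ so that this is at most $\eta/(2k)$. For any $G\subset\mathcal X$,
$$\int_Gq(t,x)\,dx=E\big[1\{X(t)\in G,\,T^c\ge t\}e^{-H(t)}\big]\ge e^{-v}\Big(\frac{|G|}k-\frac\eta{2k}\Big).$$
Taking $c_1=e^{-v}/(2k)$ and $G=\{q(t,\cdot)<c_1\}$ gives $|G|\le\eta$. *Q.E.D.*

### 3.2. The Pairwise Loss

Let $\omega(x,y)=\int_0^1q(t,x)q(t,y)\lambda_0(t)\,dt$. The members of a pair are independent, and either may fail first. So $(x_i,y_i)$ has sub-density $2r(x)\omega(x,y)$ on $\{\delta_i=1\}$. Define

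$$\mathcal L(f,\theta)=\iint(\sigma_f-\sigma_\theta)^2\{r(x)+r(y)\}\,\omega(x,y)\,dx\,dy.\tag{3.3}$$

The next two lemmas play the part of Lemma 3.1 of [12], which compares $U(\theta)$ with the $L_2$ norm.

**Lemma 3.3.** *$\ell(f,\theta)\lesssim\mathcal L(f,\theta)$, uniformly in $f$.*

*Proof:* Apply Lemma 3.2(b) with $\eta=1/16$. If $w(x)>0$, let $P_x$ be the probability measure $q(t,x)\lambda_0(t)\,dt/w(x)$. By Fubini's theorem and Markov's inequality, the set of $y$ with $P_x\{t:q(t,y)<c_1\}>1/2$ has measure at most $1/8$. For all other $y$, $\omega(x,y)\ge c_1w(x)/2$.

Also $|\{|\theta|>3R\}|\le1/9$. So there is a set $G_x\subset\mathcal X$ of measure at least $3/4$ on which $\omega(x,\cdot)\gtrsim w(x)$ and $|\theta|\le3R$.

Put $g=f-\theta$ and $\Delta(x,y)=\min\{(g(x)-g(y))^2,1\}$. Let $\mathcal L_x$ be the integral over $y$ in (3.3), and let $G=\{|\theta|\le K,\ w>0\}$. The derivative $\sigma'$ is bounded below on bounded intervals, so for $x\in G$,
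$$\mathcal L_x\gtrsim w(x)\int_{G_x}\Delta(x,y)\,dy .$$
Integrate $\Delta(x,x')\le2\Delta(x,y)+2\Delta(x',y)$ over $y\in G_x\cap G_{x'}$, a set of measure at least $1/2$. This gives
$$\Delta(x,x')\lesssim\mathcal L_x/w(x)+\mathcal L_{x'}/w(x'),\qquad x,x'\in G .$$
In (2.1) take $c=g(x')$, and average over $x'\in G$ with density proportional to $w$. The result is $\ell\lesssim\int_G\mathcal L_x\,dx\le\mathcal L$. If $G$ is a null set then $\ell=0$. *Q.E.D.*

**Lemma 3.4.** *For $g=f-\theta$ and any open set $B$,*
$$\mathcal L(f,\theta)\le2k\int_{\mathcal X\setminus B}g^2e^{4|g|}+2\,\mathrm{Hit}(B).$$

*Proof:* The mass of $\{r(x)+r(y)\}\omega$ on $\{x\in B\text{ or }y\in B\}$ is the probability that $\delta_i=1$ and one of $x_i,y_i$ lies in $B$. This is at most $2\,\mathrm{Hit}(B)$.

Elsewhere put $z=\max(|g(x)|,|g(y)|)$ and $v=\theta(x)-\theta(y)$. Since $|(\log\sigma')'|\le1$, one has $|\sigma_f-\sigma_\theta|\le2ze^{2z}\sigma'(v)$. Further, $\sigma'\le1/4$ and
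$$\{r(x)+r(y)\}\sigma'(v)=\frac{r(x)r(y)}{r(x)+r(y)}\le\min\{r(x),r(y)\}.$$
The integrand in (3.3) is therefore at most
$$\omega(x,y)\big\{r(y)g(x)^2e^{4|g(x)|}+r(x)g(y)^2e^{4|g(y)|}\big\}.$$
Finally,
$$\int\omega(x,y)r(y)\,dy\le k\iint q(t,y)r(y)\lambda_0(t)\,dy\,dt\le k,$$
because the double integral is the probability of an observed failure. *Q.E.D.*

This lemma is the reason for using pairs. The error at $x$ is weighted by the partner's risk, which is integrable, and not by $r(x)$.

## 4. Rates of Convergence for the Estimator

The first lemma is a version of the bound of Barron [2].

**Lemma 4.1.** *For every candidate $f$, $\ E\mathcal L(\hat\theta_n,\theta)\le2\mathcal L(f,\theta)+16\Gamma(f)/n'$.*

*Proof:* Let $\xi_i(f)=\gamma_i(f)-\gamma_i(\theta)\in[-1,1]$. Symmetrizing in $(x,y)$ and using $\sigma_\theta=r(x)/\{r(x)+r(y)\}$ gives $E\xi_i=\mathcal L(f,\theta)$. Since $|\xi_i|\le2\delta_i|\sigma_f-\sigma_\theta|$, also $E\xi_i^2\le4\mathcal L(f,\theta)$.

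From $e^u\le1+u+u^2$ for $|u|\le1$ it follows that $Ee^{-\xi_i/8}\le e^{-\mathcal L/16}$. Thus
$$E\sum_f\exp\Big\{\frac{n'}{16}\mathcal L(f,\theta)-\frac18\sum_i\xi_i(f)-\Gamma(f)\Big\}\le1 .$$
Keep only the term $f=\hat\theta_n$ and apply Jensen's inequality. Then
$$\frac{n'}{16}E\mathcal L(\hat\theta_n,\theta)\le E\Big\{\frac18\sum_i\xi_i(\hat\theta_n)+\Gamma(\hat\theta_n)\Big\}\le\frac{n'}8\mathcal L(f,\theta)+\Gamma(f),$$
where the last step uses (2.3). *Q.E.D.*

**Theorem 4.2. (Upper Bounds)** *Under A and B(i), uniformly over $\Theta^s(R)$,*
$$E\ell(\hat\theta_n,\theta)\lesssim E\mathcal L(\hat\theta_n,\theta)\lesssim\begin{cases}n^{-2s/(2s+d)}+(L/n)^aL^{-2},&s>\kappa/2,\\ L^{-1},&s=\kappa/2>0.\end{cases}$$

*Proof:* By Lemmas 3.3 and 4.1 it is enough to find one good candidate. Suppose first that $s>\kappa/2$. Choose integers with
$$2^{j_0}\approx n^{1/(2s+d)},\qquad2^J\approx(n/L)^{1/(d-\kappa)},$$
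so that $J-j_0\approx L$. Fix $\mu>0$ with $2\mu<2s-\kappa$. Require also that $2\mu<d-2s$ if $s<d/2$, and that $2^{2\mu J}\lesssim2^{j_0d}$ otherwise. For a small constant $c_0$, set
$$\alpha_j=2^{-sj_0+d(j-j_0)},\qquad\alpha_j'=c_0(J-j_0)2^{-\mu|j-J|}.$$

Let $\eta_j$ be the largest integer power of two not exceeding $\alpha_j$ if $j\le j_0$, and not exceeding $\min(\alpha_j,\alpha'_j)$ if $j_0<j\le J$. Form $f$ by rounding each $\beta_{jl}$, $j\le J$, towards zero to a multiple of $\eta_j$. Let $g_j$ be the level $j$ part of $g=f-\theta$. Let $B$ be the union of the $S_{jl}$ with $j>J$ and $|\beta_{jl}|>\alpha'_j$.

*The hitting probability.* By (3.1) and B(i),
$$\mathrm{Hit}(B)\lesssim\sum_{j>J}\frac{2^{j(d-2s)}}{(\alpha_j')^2}\,2^{-j(d-\kappa)}\lesssim2^{-J(2s-\kappa)}L^{-2}\approx(L/n)^aL^{-2}.\tag{4.1}$$

*The error off $B$.* For $j\le j_0$ one has $|g_j|\lesssim\alpha_j$ everywhere, and $\sum_{j\le j_0}\alpha_j\lesssim2^{-sj_0}$. For $j>j_0$ one has $\|g_j\|_{L_2}\lesssim2^{-js}$, and $|g_j|\le C\alpha_j'$ off $B$, with $C$ independent of $c_0$.

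The $\alpha'_i$ increase up to $i=J$, and their sum is at most $C_\mu c_0(J-j_0)$. Therefore
$$\sum_{j_0<i\le j}\alpha'_i\le C_\mu c_0(j-j_0)\qquad\text{for all }j>j_0 .$$
For small $c_0$, Lemma 3.1 thus applies with $e^{4b_j}\lesssim2^{s(j-j_0)_+/2}$. It yields
$$\int_{\mathcal X\setminus B}g^2e^{4|g|}\lesssim2^{-2sj_0}.\tag{4.2}$$

*The penalty.* Since the $z_{jl}$ are integers, $A_j\le\sum_lz_{jl}^2\lesssim2^{j(d-2s)}\eta_j^{-2}$. The last three terms of (2.2) therefore sum to $O(L^2)$. The first term is increasing in $A_j$ and satisfies
$$\log\binom{2m+A}A\le\min\Big\{2m\log\Big(e+\frac{eA}{2m}\Big),\ A\log\Big(e+\frac{2em}A\Big)\Big\}.$$

At levels where $\eta_j>\alpha_j/2$, one has $A_j\lesssim m_j2^{-2(s+d)(j-j_0)}$. These levels contribute at most a constant times
$$\sum_{j\le j_0}2^{jd}(1+j_0-j)+\sum_{j>j_0}2^{j_0d-(2s+d)(j-j_0)}(1+j-j_0)\lesssim2^{j_0d}.$$
At the other levels $\eta_j>\alpha_j'/2$, and the contribution is at most a constant times
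$$L^{-1}\sum_{j\le J}2^{j(d-2s)+2\mu(J-j)}.$$
If $s<d/2$ this is $\lesssim2^{J(d-2s)}/L\approx n(L/n)^aL^{-2}$. Otherwise it is $\lesssim2^{2\mu J}\lesssim2^{j_0d}$.

Since $2^{j_0d}/n\approx2^{-2sj_0}\approx n^{-2s/(2s+d)}$, Lemma 3.4 with (4.1) and (4.2) completes the first case.

If $s=\kappa/2$, keep only the levels $j\le j_0$ of $f$, so that $\Gamma(f)\lesssim2^{j_0d}$. Take $B=B_u$. Lemma 3.1 applies with $b_j=C+\sqrt{u(j-j_0)_+}$, and $e^{4b_j}\lesssim e^{C'u}2^{s(j-j_0)_+/2}$. Lemmas 3.4 and 3.2(a) give
$$\mathcal L(f,\theta)\lesssim e^{2C'u}2^{-2sj_0}+1/u .$$
Let $u$ be a small multiple of $L$. *Q.E.D.*

## 5. Lower Bounds

### 5.1. Additional Notation and the Main Theorem

Assume A and B(ii) with $\kappa>0$. Let $\varphi(x)$ be proportional to $\exp\{-1/(1-|x|^2)\}$ for $|x|<1$ and zero elsewhere, with integral one. For a large constant $C_2$ put

$$\epsilon=(L/n)^{1/(d-\kappa)},\quad D=\lceil C_2L\rceil,\quad M=\frac{\epsilon^{-\kappa}}{5k\sup\varphi},\quad M_0=\frac M{4D^2}.$$

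Note that $M_0$ grows like a power of $n$.

**Lemma 5.1. (Matching Moments)** *There are measures $G_0,G_1$ on $\{0\}\cup[M_0,M]$, each of mass $2$, with the same moments up to order $D$, such that $G_0\{0\}=1$ and $G_1\{0\}=0$.*

Let $\rho\ge\epsilon$ and $S(x_0,5\rho)\subset\mathcal X$. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $S(0,2)$ and to zero off $S(0,3)$. Put
$$\chi(y)=\chi_0\Big(\frac{y-x_0}\rho\Big),\qquad\bar\chi(x)=\epsilon^{-d}\int\chi(y)\,\varphi\Big(\frac{x-y}\epsilon\Big)dy .$$
For $i=0,1$, let $(y_l,V_l)$ be the points of a Poisson process with intensity $\epsilon^{-d}\chi(y)\,dy\;V^{-1}G_i(dV)$ on $V>0$. Define

$$r^*(x)=1+G_i\{0\}\bar\chi(x)+\sum_lV_l\,\varphi\Big(\frac{x-y_l}\epsilon\Big).\tag{5.1}$$

Then $r^*$ is smooth, it equals one off $S(x_0,4\rho)$, and $Er^*=1+2\bar\chi\le3$.

The $i$'th prior is the law of $\theta=\log(r^*+\tilde r)$. Here $\tilde r\ge0$ is an independent random function which has the same law for both $i$, vanishes on $S(x_0,5\rho)$, and has $E\tilde r\le2$. It will be zero except in Theorem 5.5(iii). Let $\mathbb P_i$ be the joint law of $\theta$ and the data. The next three lemmas hold uniformly in $\rho$, $x_0$ and the law of $\tilde r$.

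**Lemma 5.2. (Cost of the Spikes)** *For both $i$,*
$$E\|\log r^*\|_{W^s}^2\lesssim\rho^{d-2s}+\rho^d(n/L)^aL^{4+4s}.$$

**Lemma 5.3. (Indistinguishability)** *If $C_2$ is large, the total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

**Lemma 5.4. (Separation)** *There is $c_3>0$ such that, for large $n$ and every estimator,*
$$\sum_{i=0,1}\mathbb P_i\{\ell(\tilde\theta_n,\theta)\ge c_3\rho^d\}\ge0.7 .$$

**Theorem 5.5. (Lower Bounds)** *Suppose A holds.*

*(i) For every $s>0$, $\mathcal R_n\gtrsim n^{-2s/(2s+d)}$.*

*Suppose also that B(ii) holds with $\kappa>0$, and that $0<s<d/2$.*

*(ii) $\mathcal R_n\gtrsim\min\{1,(L/n)^aL^{-4-4s}\}$.*

*(iii) If $b>\max(a,0)$, no estimator has loss $O_p(n^{-b})$ at every $\theta\in\Theta^s$.*

*Proof:* (i) This is the usual construction. Divide $\mathcal X$ into cubes of side $h\approx n^{-1/(2s+d)}$. In each cube place either zero or a rescaled copy of a fixed smooth bump of mean zero, with amplitude $ch^s$. For small $c$ these functions lie in $\Theta^s(R)$, are bounded by $1/4$, and have $w\approx1$.

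At these functions $\ell$ is at least a constant times the square of the pseudometric $\inf_{c'}\|\min(|f-\theta-c'|,1)\|_{L_2}$. Between two of them this pseudometric is the $L_2$ distance. The Kullback-Leibler divergence between two of the sampling laws is
$$n\int w\{r\log(r/r')-r+r'\}\lesssim c^2h^{-d}.$$
The Varshamov-Gilbert bound gives $2^{h^{-d}/8}$ such functions at mutual squared distance $\gtrsim c^2h^{2s}$. Fano's inequality finishes the proof; see Tsybakov [16, Chapter 2].

(ii) Take $\rho^d=c_4\min\{1,(L/n)^aL^{-4-4s}\}$. Since $a<1$ and $\epsilon^d\le L/n$, one has $\rho\ge\epsilon$ for large $n$. If $c_4$ is small, Lemma 5.2 shows that each prior gives $\Theta^s(R)$ probability at least $0.9$. By Lemma 5.4, the supremum over $\Theta^s(R)$ of $P\{\ell\ge c_3\rho^d\}$ is at least $1/4$.

(iii) Choose $b'$ with $\max(a,0)<b'<\min(b,1)$, and take $\rho^d=n^{-b'}$. The bound of Lemma 5.2 then tends to zero. Choose sample sizes $n_1<n_2<\cdots$ growing so fast that the balls $S(x_j,5\rho_j)$ can be placed disjointly in $\mathcal X$, and the corresponding functions (5.1) satisfy $E\|\log r_j^*\|_{W^s}\le2^{-j}$.

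Draw the $r_j^*$ independently, choosing the index $i$ of each by a fair coin, and let $\theta=\sum_j\log r_j^*$. Then $e^\theta=1+\sum_j(r^*_j-1)$ has mean at most $3$. So $\theta\in\Theta^s$ almost surely.

Apply Lemma 5.4 at sample size $n_j$ with $\tilde r=\sum_{j'\ne j}(r^*_{j'}-1)$. The average over $\theta$ of $P_\theta\{\ell(\tilde\theta_{n_j},\theta)\ge c_3n_j^{-b'}\}$ is at least $0.35$ for all large $j$. If the loss were $O_p(n^{-b})$ at every $\theta$, this average would tend to zero by bounded convergence. *Q.E.D.*

### 5.2. Proofs of Lemmas 5.1 to 5.4

**Proof of Lemma 5.1.** The Fejér kernel $F(t)=\{\sin(Dt/2)/(D\sin(t/2))\}^2$ is a trigonometric polynomial of degree $D-1$, with mean $1/D$ and $F(0)=1$. Let $t_l=\pi l/(2D)$ for $-2D<l\le2D$. Let $G_i$ put mass $F(t_l)$ at $M\sin^2(t_l/2)$ for each $l\equiv i\pmod2$.

Each parity class is an equally spaced grid of $2D$ points on the circle. It therefore averages trigonometric polynomials of degree less than $2D$ exactly. Applied to $F(t)\sin^{2p}(t/2)$, $0\le p\le D$, this gives equal moments and total mass $2$.

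Only $l=0$ gives the point zero. Every other point is at least $M\sin^2(\pi/4D)\ge M_0$. *Q.E.D.*

**Proof of Lemma 5.2.** Let $r^0=1+G_i\{0\}\bar\chi$ and $\zeta=\log r^*-\log r^0$. Write $\partial^j$ for any partial derivative of order $j$. Since $|\partial^jr^0|\lesssim\rho^{-j}$, one has $\|\log r^0\|_{W^j}^2\lesssim\rho^{d-2j}$ for integers $j\ge0$.

Let $\nu(x)$ count the $y_l$ with $|x-y_l|\le\epsilon$. It is Poisson with mean $\lesssim1/M_0$, so each of its moments is $\lesssim1/M_0$. It is zero if $|x-x_0|>4\rho$. On the open set $\{\nu=0\}$, $\zeta$ vanishes. Elsewhere $0\le\zeta\lesssim\nu L$.

With $z=1/(1-|x|^2)$ one has $|\partial^j\varphi|\lesssim z^{2j}e^{-z}$ on the unit ball. Considering separately $z\le2\log M$ and $z>2\log M$ gives
$$V|\partial^j\varphi|\lesssim L^{2j}V\varphi+1\qquad(V\le M).$$
On $\{\nu\ge1\}$ it follows that $|\partial^jr^*|\lesssim\nu(L^2/\epsilon)^jr^*$. By the chain rule, $|\partial^j\zeta|\lesssim(\nu L^2/\epsilon)^j$ for $j\ge1$. Hence, for integers $j\ge0$,
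$$E\|\zeta\|_{W^j}^2\lesssim\rho^dM_0^{-1}L^2(L^2/\epsilon)^{2j}.$$

For an integer $j>s$ one has $\|\cdot\|_{W^s}\le\|\cdot\|_{L_2}^{1-s/j}\|\cdot\|_{W^j}^{s/j}$. With Hölder's inequality, this extends the bounds on $\log r^0$ and $\zeta$ to order $s$. Finally $M_0^{-1}\approx L^2\epsilon^\kappa$ and $\epsilon^{\kappa-2s}=(n/L)^a$. *Q.E.D.*

**Proof of Lemma 5.3.** Condition on $\tilde r$, the censoring times, and the complete paths $X_1,\dots,X_n$. These have the same law under both priors. Given $\theta$, form a Poisson process on $\{1,\dots,n\}\times[0,1]$ with intensity $e^{\theta(X_v(t))}\lambda_0(t)\,dt$ in row $v$. The first point in each row serves as the failure time. It is therefore enough to compare the two laws of this point process.

Let $\pi_y$ be the measure $\varphi((X_v(t)-y)/\epsilon)\lambda_0(t)\,dt$ on the same space, and let $Z=Z(y)$ be its total mass. The point process is a superposition of three independent parts.

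- The term $1+\tilde r$ contributes points whose law does not depend on $i$.
- A spike $(y,V)$ contributes a cluster of Poisson$(VZ)$ size, with points drawn independently from $\pi_y/Z$.
- The term $G_i\{0\}\bar\chi$ can be generated as clusters of size one. Their labels $y$ have intensity $\epsilon^{-d}\chi(y)ZG_i\{0\}\,dy$, and the point is again drawn from $\pi_y/Z$.

Pool the last two parts. By the marking theorem, the labels and sizes $(y,p+1)$ of the nonempty clusters form a Poisson process with intensity

$$\epsilon^{-d}\chi(y)\frac Z{p+1}\int_{[0,M]}e^{-VZ}\frac{(VZ)^p}{p!}\,G_i(dV)\;dy,\qquad p\ge0 .\tag{5.2}$$

The third part is exactly the contribution of $V=0$ to (5.2). Given the labels and sizes, the law of the points does not depend on $i$.

Coupling their common part shows that two Poisson processes differ in total variation by at most the $L_1$ distance between their intensities. Expand $e^{-VZ}$ in (5.2). All powers of $V$ up to $D$ cancel between $G_0$ and $G_1$, so
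$$\sum_{p\ge0}\Big|\int e^{-VZ}\frac{(VZ)^p}{p!}\,(G_0-G_1)(dV)\Big|\le4\sum_{l>D}\frac{(2MZ)^l}{l!}\le4\cdot2^{-D}e^{4MZ}.$$

For large $n$, $Z\le e^{MZ}$. Also $Z(y)\le\sup\varphi\cdot\sum_vO_v(y,\epsilon)$, where $O_v$ is the occupation time of subject $v$. By B(ii),
$$Ee^{5MZ}\le(1+k\epsilon^{d-\kappa})^n\le n^k .$$
After averaging over the paths, the total variation distance is at most $4\epsilon^{-d}2^{-D}n^k$. This tends to zero if $C_2$ is large. *Q.E.D.*

**Proof of Lemma 5.4.** The exposure is bounded below first. The measure $w\,dx$ is the image, under $(t,X,T^c)\mapsto X(t)$, of
$$e^{-H(t)}1\{T^c\ge t\}\lambda_0(t)\,dt\,dP .$$
Without the factor $e^{-H(t)}$ this measure does not depend on $\theta$, and its image has density at least $k^{-2}$. Let $E_x$ denote its conditional expectation given $X(t)=x$. By Jensen's inequality, $w(x)\ge k^{-2}\exp\{-E_xH(t)\}$.

For every path the prior mean of $H(t)$ is at most $5k$. Hence, for almost every $x$, the prior probability that $w(x)<c_2=k^{-2}e^{-500k}$ is at most $1/100$.

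Call $x$ *good* if $w(x)\ge c_2$ and $\nu(x)=0$. For large $n$, almost every $x$ fails to be good with probability at most $1/80$. Let
$$Q_1=S(x_0,\rho),\qquad Q_2=S(x_0,5\rho)\setminus S(x_0,4\rho).$$
By Markov's inequality, with probability at least $0.9$ good points fill at least three quarters of each set. At good points of $Q_2$, $\theta=0$. At good points of $Q_1$, $\theta=\log2$ if $i=0$ and $\theta=0$ if $i=1$.

On this event suppose that $\ell(\tilde\theta_n,\theta)<c_3\rho^d$ with $c_3$ small. Then, for some $c$, more than half of each set consists of good points with $|\tilde\theta_n-\theta-c|\le0.1$. The median of $\tilde\theta_n$ over $Q_1$ minus its median over $Q_2$ is therefore at least $\log2-0.2$ if $i=0$, and at most $0.2$ if $i=1$.

Comparing this difference with $1/3$ gives a test of $i$. The sum of its error probabilities is at most $0.2+\sum_i\mathbb P_i\{\ell\ge c_3\rho^d\}$. By Lemma 5.3 that sum is at least $1-o(1)$. *Q.E.D.*

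### 5.3. Relative Risks of Polynomial Size

A cap on the relative risk acts like a reduction in the dimension of the paths.

**Theorem 5.6.** *Suppose A and B hold, $0<\kappa<2s<d$, and $\tau>0$. Put $\kappa'=\min\{\kappa,d\tau/(1+\tau)\}$. Up to powers of $L$, the minimax risk over $\{\theta\in\Theta^s(R):e^\theta\le n^\tau\}$ is*
$$n^{-2s/(2s+d)}+n^{-(2s-\kappa')/(d-\kappa')}.$$

*Proof:* For the upper bound only the case $\kappa'<\kappa$ is new, and then $\tau=\kappa'/(d-\kappa')$. Since $\omega\le k^3$, the term $2\,\mathrm{Hit}(B)$ in Lemma 3.4 can be replaced by $4k^3n^\tau|B|$. Repeat the proof of Theorem 4.2 with $\kappa'$. As in (4.1), $|B|\lesssim2^{-2sJ}L^{-2}$, while $n^\tau\approx2^{J\kappa'}L^\tau$. Only a factor $L^\tau$ is lost.

For the lower bound, the functions in Theorem 5.5(i) obey the cap for large $n$. Next, $e^{vu}-1\le v(e^u-1)$ for $0\le v\le1$. Taking $v=\epsilon^{\kappa-\kappa'}$ shows that B(ii) holds with $\kappa'$.

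Use the priors (5.1) for $\kappa'$, for which $M=o(n^\tau)$. Cover $\mathcal X$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$, and count the $y_l$ in the doubled balls. This gives
$$P\{\sup\nu>p\}\lesssim\epsilon^{-d}M_0^{-p},$$
which tends to zero for a large fixed $p$. So $r^*\le n^\tau$ with probability tending to one, and the proof of Theorem 5.5(ii) applies. *Q.E.D.*

In the range $\kappa/2<s<\frac12\sqrt{\kappa d}$, the regression rate is thus lost as soon as $\tau>4s^2/(d^2-4s^2)$. For Brownian covariates with $s=2$ and $d=10$, hazard ratios of $n^{1/5}$ are enough.
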